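# Nearly tight size lower bounds for matching high levels of the NPA hierarchy in large Bell scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bipartite Bell scenario with $s$ inputs and $d$ outputs, level $n$ of the Navascués–Pironio–Acín hierarchy is a semidefinite program of size $[(s-1)(d-1)]^{n}$, up to a factor polynomial in $n$. We show that this growth can hardly be reduced. There are absolute constants $c$ and $s_0$ such that the following holds for fixed $s\ge s_0$, fixed $d\ge2$ and all sufficiently large $n$. A semidefinite program that accepts every finite-dimensional quantum behavior, and rejects every behavior rejected by level $n$, has size greater than $[(s-c\sqrt s)(d-1)]^n$. The bound is unconditional and allows arbitrary real coefficients. It concerns exact inclusion and does not quantify the error of smaller programs. The proof constructs a planar projection of a section of the quantum set whose boundary contains an arc of doubly exponential degree, and shows that level $n$ reproduces this arc exactly. In the same range of parameters, we obtain a single Bell inequality for which no choice of that many moment matrix rows, indexed by products of projectors of any length, matches level $n$.

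## 1 Introduction

Much of device-independent quantum information rests on deciding which statistics two separated observers can obtain from a shared quantum state. The standard tool is the hierarchy of Navascués, Pironio and Acín (NPA) [1, 2]. Its $n$th level asks for a positive semidefinite matrix indexed by the products of at most $n$ measurement projectors. The behaviors that pass this test form a set $Q^n$, and these sets decrease to the set $Q$ of quantum behaviors with commuting measurements.

The obstacle to using the hierarchy is its size. As observed in [2, Section 6.2], the matrices grow exponentially with $n$ even when the scenario is fixed. With $s$ inputs and $d$ outputs per party, the base of the exponential is
$$\mu=(s-1)(d-1).$$
Yet $Q^n$ lies in a space whose dimension does not depend on $n$, so one may hope for a much smaller program that is at least as tight. The intermediate certificates of [2] are a first attempt, and Flora et al. [3] search systematically for small sets of products that give good bounds. Here we ask how much such methods can save in the worst case.

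Several limitations of the hierarchy are known. Membership in $Q$ is undecidable in a fixed scenario [4]. Some games have a value that no level attains [5], and no level equals $Q$ even for $s=d=2$ [6, 7]. Closest to our question, Gao, Ji and Liu [8] proved that $Q$ is not semialgebraic for four binary inputs, which excludes an exact semidefinite description. These results do not give the size needed to match a given level.

Size lower bounds are known for relaxations of constraint satisfaction problems [9, 10] and of the separable states [11]. They tolerate approximation errors, but they grow with the size of the instance. Averkov [12] proved that the usual semidefinite description of the commutative sums of squares has optimal size. There too, the dimension of the set being described grows.

We prove a lower bound in a fixed scenario with sufficiently many inputs. For all large $n$, a semidefinite description of any set between the finite-dimensional quantum behaviors and $Q^n$ has size greater than $\nu^n$, where
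$$\nu=(s-c\sqrt s)(d-1)$$
and $c$ is an absolute constant. The ratio $\nu/\mu$ tends to $1$ as $s$ grows, uniformly in $d$. To our knowledge, no superpolynomial lower bound in $n$ was previously known in any fixed scenario.

The bound comes from algebraic degree, following Gouveia, Parrilo and Thomas [13] and Fawzi and Safey El Din [14]. A program of size $r$ can only produce boundary curves of degree $2^{O(r^2)}$. To approach the true size of the hierarchy, we must therefore make almost every *entry* of a large moment matrix, on the exponential scale, double the degree of a curve. That curve must also be attained by quantum systems.

Section 2 fixes notation. Section 3 shows how one product of $N\times N$ matrices performs $N^{2-o(1)}$ successive squarings, in a way that survives semidefinite relaxation. Section 4 runs this computation inside level $n$, with $N$ exponential in $n$. Section 5 derives the lower bounds, and Section 6 discusses what remains open.

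## 2 Definitions

### 2.1 Behaviors and certificates

Alice and Bob each have $s$ inputs with $d$ outputs. Outputs of different inputs carry different labels, and both parties use the same labels. A *behavior* is a no-signalling table of probabilities $P(a,b)$.

Let $E_a$ and $F_b$ be formal projectors for Alice and Bob. The projectors of one input are orthogonal and sum to $1$, and $[E_a,F_b]=0$. Eliminate one projector from each input. A *sequence* is a nonzero product of the remaining ones, and the distinct sequences form a basis of the algebra. Let $\mathcal S_n$ be the set of sequences with at most $n$ factors. A polynomial has *length* at most $n$ if it lies in the span of $\mathcal S_n$. Coefficients are real unless stated otherwise.

Each party has at most $2\mu^j$ sequences of length $j$. Hence, for $\mu\ge2$,
$$|\mathcal S_n|\le 8(n+1)\mu^n. \tag{1}$$

A *certificate of order $n$* for $P$ is a real symmetric positive semidefinite matrix $(\lambda(S^\dagger S'))_{S,S'\in\mathcal S_n}$, where $\lambda$ is a linear functional with $\lambda(E_aF_b)=P(a,b)$. The behaviors that have one form the compact convex set $Q^n$ [2]. A certificate defines a semi-inner product $\langle p,q\rangle=\lambda(p^\dagger q)$ on the polynomials of length at most $n$. We write $p\approx q$ if $\|p-q\|=0$.

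Let $Q_0$ be the set of behaviors
$$P(a,b)=\operatorname{tr}(E_aE_b)/\operatorname{tr}(1) \tag{2}$$
obtained from real projective measurements in finite dimension. They are realized on maximally entangled states. Thus $Q_0$ lies in every usual version of the quantum set, and in every $Q^n$.

### 2.2 Synchronous behaviors

A behavior is *synchronous* if $P(a,b)=0$ whenever $a$ and $b$ are different outputs of the same input. Synchronous quantum behaviors come from traces [15]. We need a truncated form of this fact (compare [16]). Write $\tau$ for the restriction of $\lambda$ to Alice's polynomials.

**Lemma 1.** *Consider a certificate of order $n\ge2$ for a synchronous behavior, and let $p,q,q'$ be polynomials in Alice's projectors whose lengths sum to at most $n$.*

1. *If $p\approx0$, then $qpq'\approx0$.*
2. *$\tau(pq)=\tau(qp)$.*
3. *If $p$ and $q$ have length at most one, then $\tau(pq)$ is a fixed affine function of $P$.*

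*Proof.* If $p\approx 0$ has length less than $n$ and $E$ is a projector of either party, then $\|Ep\|^2=\langle p,Ep\rangle=0$. So left multiplication preserves $\approx$, also for polynomials involving Bob. Synchronicity gives $\|E_a-F_a\|^2=0$. For a polynomial $p$ of Alice we therefore have $pE_a\approx pF_a=F_ap$, which proves the first claim. It also gives
$$\tau(pE_a)=\langle F_a,p\rangle=\langle E_a,p\rangle=\tau(E_ap),$$
which proves the second. Finally, $\tau(E_aE_b)=\langle E_a,F_b\rangle=P(a,b)$. ∎

In particular, when $p$ has length at most $n/2$, the conditions $p\approx0$, $\tau(p^\dagger p)=0$ and $p^\dagger\approx0$ are equivalent.

### 2.3 Systems of matrix equations

**Definition 2.** A *system* is a finite list of real polynomial equations of degree at most three in noncommuting variables and their adjoints. Some variables may be *marked*, in which case a solution must assign them orthogonal projectors. The *size* of the system is the number of variables plus the total number of monomials.

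In a system, $G\succeq0$ abbreviates $G=S^\dagger S$ with a new variable $S$. Note that the size does not depend on the values of the coefficients.

**Lemma 3.** *There is an absolute integer constant $c_1$ with the following property. Take a system of size $z\le s/c_1$ and a number $\rho>0$. To each variable $G$ one can assign a polynomial $\varphi(G)$ in the projectors of Alice's first $c_1z$ inputs, of length at most $c_1$, and of length at most one if $G$ is marked. There is also a set $\mathcal A_0$ of synchronous behaviors, defined by affine equations, such that:*

1. *In every certificate of order $n\ge c_1$ for a behavior $P\in\mathcal A_0$, the $\varphi(G)$ solve the system up to $\approx$. Each $\tau(\varphi(G))$ is a fixed affine function of $P$.*
2. *Every solution by real $M\times M$ matrices of norm at most $\rho$ yields real projective measurements on $\mathbb R^M\otimes\mathbb R^6$ for these inputs, with $\varphi(G)=G\otimes1$. The behavior (2) lies in $\mathcal A_0$ for any choice of the remaining measurements.*

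*Proof.* See Appendix A. ∎

Encodings of algebraic relations into correlations are well known [5, 17, 18]. We give a direct one because we must control the number of inputs and keep the marked variables at length one.

## 3 Basic idea of the construction

The chain $a_{t+1}\ge a_t^2$ is the classical way to make a semidefinite program compute a polynomial of high degree. It goes back to Khachiyan; see [19]. It spends a $2\times2$ block on each squaring, so a matrix of size $N$ performs only $O(N)$ squarings. To perform almost $N^2$, we use sets without arithmetic progressions to isolate scalar products inside a matrix product. This idea comes from [20, 21].

Let $N=2^h\ge4$. By Behrend's theorem [22], there is a set $\mathcal D\subseteq\{0,\dots,N/4-1\}$ of size at least $Ne^{-O(\sqrt{\log N})}$ in which $\delta'+\delta''=2\delta$ implies $\delta'=\delta''=\delta$. After a translation, $0\in\mathcal D$. List the pairs $(u,\delta)$ with $0\le u<N/2$ and $\delta\in\mathcal D$ in lexicographic order as $(u_t,\delta_t)$, $0\le t<L$. Then
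$$L\ge N^2e^{-O(\sqrt{\log N})}. \tag{3}$$

On real $M\times M$ matrices, indexed from $0$ and with $M\ge N$, define the linear maps
$$\sigma(G)=\sum_{u+j<N}G_{uj}\,|u\rangle\langle u+j|,\qquad \sigma^*(G)=\sum_{u+j<N}G_{u,u+j}\,|u\rangle\langle j|,$$
$$\Phi(G)=\sum_{t=0}^{L-2}G_{u_t,2\delta_t}\,|u_{t+1}\rangle\langle\delta_{t+1}|.$$
Finally, put
$$f_L(x)=2\sum_{t=1}^{L}x^{2^t}.$$

**Proposition 4.** *Let $0\le x\le1/4$, and let the real matrices $A,X,Y,Z$ satisfy*
$$X=\sigma(A),\qquad Y=\sigma\big(\sigma(A^\dagger)^\dagger\big),\qquad A=x|0\rangle\langle0|+\Phi(\sigma^*(Z)). \tag{4}$$
*Suppose that $Z_{uv}=(XY)_{uv}+\langle\xi_u,\xi'_v\rangle$ for some vectors $\xi_u,\xi'_v$, and put $\eta=\sum_u(\|\xi_u\|^2+\|\xi_u'\|^2)$. Then*
$$\operatorname{tr}(XX^\dagger+Y^\dagger Y)+\eta\ \ge\ f_L(x). \tag{5}$$
*Moreover, (4) has a solution, polynomial in $x$, with $Z=XY$ and $\operatorname{tr}(XX^\dagger+Y^\dagger Y)=f_L(x)$.*

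*Proof.* The last equation in (4) says that $A=\sum_ta_t|u_t\rangle\langle\delta_t|$, with $a_0=x$ and $a_{t+1}=Z_{u_t,u_t+2\delta_t}$. The first two then read
$$X=\sum_ta_t|u_t\rangle\langle u_t+\delta_t|,\qquad Y=\sum_ta_t|u_t+\delta_t\rangle\langle u_t+2\delta_t|.$$
A nonzero term in $(XY)_{u_t,u_t+2\delta_t}$ needs $\delta',\delta''\in\mathcal D$ with $\delta'+\delta''=2\delta_t$. So there is only one such term, and
$$(XY)_{u_t,u_t+2\delta_t}=a_t^2,\qquad \operatorname{tr}(XX^\dagger+Y^\dagger Y)=2\sum_ta_t^2 .$$
Put $\alpha_t=x^{2^t}$. Taking $a_t=\alpha_t$ and $Z=XY$ proves the last assertion.

In general, $|\langle\xi_u,\xi_v'\rangle|\le\eta/2$, so $a_{t+1}\ge a_t^2-\eta/2$. We claim that $a_t\ge\alpha_t-\eta$. This holds for $t=0$. If it holds for $t$, convexity gives
$$a_t^2\ge\alpha_t^2+2\alpha_t(a_t-\alpha_t)\ge\alpha_t^2-2\alpha_t\eta .$$
Since $\alpha_t\le1/4$, the claim follows for $t+1$. Summing the last display over $t\ge1$, and using $a_0=\alpha_0$, we obtain
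$$2\sum_ta_t^2+\eta\ \ge\ f_L(x)+\eta\Big(1-4\sum_{t\ge1}\alpha_t\Big).$$
As $\sum_{t\ge1}\alpha_t\le1/15$, this proves (5). ∎

The vectors $\xi_u,\xi'_v$ describe the freedom that a certificate has to violate $Z=XY$. The proposition shows that using this freedom never lowers the objective.

## 4 An arc shared by the quantum set and level $n$

We now prove the main result. Recall that $\mu=(s-1)(d-1)$ and $\nu=(s-c\sqrt s)(d-1)$.

**Theorem 5.** *There are absolute constants $c$ and $s_0$ such that the following holds for $s\ge s_0$, $d\ge2$ and $n\ge n_0(s,d)$. We have $2\le\nu\le\mu$. There exist an integer $L\ge n^2(\mu\nu)^n$, a set of behaviors $\mathcal A$ defined by affine equations, and affine functions $x(P),y(P)$, such that for every $x\in[0,1/4]$:*

1. *some $P\in Q_0\cap\mathcal A$ has $x(P)=x$ and $y(P)=f_L(x)$;*
2. *every $P\in Q^n\cap\mathcal A$ with $x(P)=x$ has $y(P)\ge f_L(x)$.*

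We build a system whose size does not depend on $n$ and apply Lemma 3. The system has an *intended solution* by $M\times M$ matrices, where $M$ is exponential in a parameter $m=n-n_1$. Each variable is named after its intended value, and we write $G$ for $\varphi(G)$. Formulas with kets $|i\rangle$ refer to the intended matrices. Formulas with $\approx$ refer to an arbitrary certificate of order $n$ for a behavior in $\mathcal A$.

The constant $n_1$ depends only on $s$ and $d$. Every polynomial below has length at most $m+O_{s,d}(1)$, and cyclicity of $\tau$ is used only at length $O_{s,d}(1)$. We take $n_1$ large enough for Lemma 1 to apply throughout. Since $\approx$ is transitive on all polynomials of length at most $n$, lengths do not accumulate along an induction.

### 4.1 Monotone matrices

Call a matrix *monotone* if it equals $\sum_i|\pi(i)\rangle\langle i|$, where $\pi$ is strictly increasing on a subset of $\{0,\dots,M-1\}$. Examples are $\Theta=|0\rangle\langle0|$ and the shift $U=\sum_{i<M-1}|i+1\rangle\langle i|$. We describe any such matrix by a bounded number of equations, storing its domain and range in the digits of two coefficients.

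The system contains $U$, the marked variable $\Theta$, and the all-ones matrix $J$. For a diagonal matrix $D=\operatorname{diag}(\epsilon_i)$ with $\epsilon_i\in\{0,1\}$, define diagonal matrices $C$ and $R$ by
$$C_{ii}=\sum_{j<i}\epsilon_j,\qquad R_{ii}=\sum_{j\ge i}\epsilon_j3^{i-j}.$$
Note that $R_{ii}\ge1$ if $\epsilon_i=1$, and $R_{ii}<1/2$ otherwise. To *list* $D$ is to add the variables $D,C,R$ and the equations
$$\begin{gathered}D=D^\dagger D,\qquad C=C^\dagger,\qquad C\Theta=0,\qquad CU=U(C+D),\\ R\Theta=R_{00}\Theta,\qquad RU=3U(R-D),\\ D(R-1)\succeq0,\qquad(1-D)(\tfrac12-R)\succeq0.\end{gathered} \tag{6}$$
Here $R_{00}$ is a numerical coefficient.

To *list* a monotone matrix $V$ is to list the projectors $D$ and $D'$ onto its domain and range, and to add
$$\begin{gathered}V^\dagger V=D,\qquad VV^\dagger=D',\qquad D'V=V,\qquad C'V=VC,\qquad JV=JD,\\ D'JD'-D'=C'W-WC'.\end{gathered} \tag{7}$$
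The intended value of the new variable $W$ is a Cauchy matrix, as in the Calogero–Moser system. Its entries are $1/(C'_{ii}-C'_{jj})$ for distinct $i,j$ in the range of $\pi$, and zero elsewhere. The intended matrices satisfy (6) and (7). We list $U$ and $\Theta$ as monotone matrices.

Say that a polynomial $w$ of Alice *represents* $i$ if $Jw\approx J\Theta$ and, for every listed $D$,
$$Cw\approx C_{ii}w,\qquad Rw\approx R_{ii}w.$$
By (6), $\Theta$ represents $0$.

**Lemma 6.** *Let $w$ and $w'$ have length at most $m+1+c_1$ and represent $i$ and $j$, respectively.*

1. *$Dw\approx\epsilon_iw$ for every listed $D$.*
2. *If $i<M-1$, then $Uw$ represents $i+1$.*
3. *Let $V$ be a listed monotone matrix. If $V|i\rangle=0$, then $Vw\approx0$. If $V|i\rangle=|j\rangle$, then $Vw\approx w'$.*

*Proof.* The last line of (6) gives
$$(R_{ii}-1)\|Dw\|^2\ge0,\qquad(\tfrac12-R_{ii})\|(1-D)w\|^2\ge0.$$
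The first inequality forces $Dw\approx0$ when $\epsilon_i=0$, and the second forces $Dw\approx w$ when $\epsilon_i=1$. This proves the first claim. The second follows by applying the equations for $CU$, $RU$ and $JU$ to $w$.

If $V|i\rangle=0$, then $\|Vw\|^2=\langle w,Dw\rangle=0$. Suppose that $V|i\rangle=|j\rangle$, and put $\xi=Vw-w'$. Monotonicity gives $C_{ii}=C'_{jj}$. By the first line of (7) and the first claim,
$$D'\xi\approx\xi,\qquad C'\xi\approx C'_{jj}\xi,\qquad J\xi\approx0.$$
The second line of (7) now yields $-\|\xi\|^2=\langle\xi,(C'W-WC')\xi\rangle=0$. ∎

### 4.2 Short polynomials for the basis vectors

The obvious representative $U^i\Theta$ of $i$ is far too long. We need representatives in which each factor of length one selects one of nearly $\mu$ branches of a tree.

Fix integers $\kappa\ge3$ and $k\ge2$, and put
$$b=k(d-1)-1,\qquad B=(\kappa-1)b,\qquad M=1+B+\dots+B^m.$$
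We arrange the vertices $0,\dots,M-1$ along paths of $\kappa$ colors. Vertex $0$ has color $1$ and depth $0$. Process the vertices in increasing order. A vertex $i$ of depth less than $m$ starts one path of each color $\gamma$ different from its own. This path consists of $i$, at position $0$, followed by the next $b$ unused integers. These new vertices have color $\gamma$, and their depth is one more than that of $i$.

Paths of the same color are disjoint. For each color $\gamma$ we introduce three matrices:

- $V_\gamma$ sends each vertex of a path of color $\gamma$ to the next one, and annihilates last vertices and vertices off these paths.
- $\Pi_\gamma$ projects onto the starting vertices of these paths.
- $\Omega_\gamma$ is diagonal. It records the position along these paths and equals $b$ off them.

Dropping the index $\gamma$, they satisfy
$$\begin{gathered}\Omega\succeq0,\qquad b-\Omega\succeq0,\qquad\Omega V=V(\Omega+1),\qquad\Omega\Pi=0,\qquad V^\dagger\Pi=0,\\(1-V^\dagger V)(b-\Omega)=0,\qquad V=V\Pi+VVV^\dagger.\end{gathered} \tag{8}$$
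Add (8) to the system for each color. The matrices $V_\gamma\Pi_\gamma$ and $V_\gamma(1-\Pi_\gamma)$ are monotone. List them as two new variables, and add the equation stating that their sum is $V_\gamma$. The domain projector of the first is $\Pi_\gamma$, which we mark.

A disjoint union of paths is the union of two matchings, and the adjacency matrix of a matching is a difference of two projectors. So we can add an equation expressing $V_\gamma+V_\gamma^\dagger$ as a linear combination of four marked variables. For $1\le t\le k$ we then have a polynomial of length at most one,
$$H_{\gamma,t}\approx V_\gamma+V_\gamma^\dagger+t\Pi_\gamma .$$

Next we force further inputs to measure spectral projectors of these polynomials, as in post-hoc self-testing [23]. Let $H_t$ be the adjacency matrix of the path $0,\dots,b$, plus $t|0\rangle\langle0|$. Its eigenvalues $\lambda_{t,1}>\lambda_{t,2}>\cdots$ are simple, and the first $d-1$ are positive (Appendix B). For $1\le a\le d-1$, choose $\theta_{t,a}>0$ strictly between $\lambda_{t,a+1}$ and $\lambda_{t,a}$.

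For each pair $(\gamma,t)$, reserve an input not used by Lemma 3. Denote its projectors by $E_1,\dots,E_d$, and impose
$$\tau\big((E_1+\dots+E_a)(H_{\gamma,t}-\theta_{t,a})\big)=\tau(\Pi_\gamma)\sum_{j\le a}(\lambda_{t,j}-\theta_{t,a}),\qquad1\le a\le d-1. \tag{9}$$
By Lemma 1, these are affine equations in $P$. We define $\mathcal A$ as the set of $P\in\mathcal A_0$ that satisfy (9) and $\tau(\Theta)=1/M$. Here $\mathcal A_0$ refers to the whole system, which is completed in Section 4.3.

**Lemma 7.** *For each color $\gamma$ and each $1\le j\le b$, there is a polynomial $\ell_{\gamma,j}$ of length at most one with $\ell_{\gamma,j}\Pi_\gamma\approx V_\gamma^j\Pi_\gamma$. Moreover, for the intended solution, the reserved measurements can be chosen so that (9) holds.*

*Proof.* See Appendix B. ∎

Put $w_0=\Theta$. If $v$ is at position $j\ge1$ on the path of color $\gamma$ that starts at $i$, put $w_v=\ell_{\gamma,j}w_i$. Every $w_v$ has length at most $m+1$.

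**Lemma 8.** *The polynomials $\sqrt M\,w_0,\dots,\sqrt M\,w_{M-1}$ are orthonormal. Up to $\approx$, each listed monotone variable, and its adjoint, acts on them as the intended matrix acts on $|0\rangle,\dots,|M-1\rangle$.*

*Proof.* We show by induction that $w_v$ represents $v$. This holds for $v=0$. Let $v\ge1$ be at position $j\ge1$ on the path of color $\gamma$ that starts at $i$, and let $v'$ be the preceding vertex on that path. Both $i$ and $v'$ are smaller than $v$.

By Lemma 6, $\Pi_\gamma w_i\approx w_i$. Lemma 7 then gives $w_v\approx V_\gamma^jw_i$ and $w_{v'}\approx V_\gamma^{j-1}w_i$, so $w_v\approx V_\gamma w_{v'}$. One of the two listed summands of $V_\gamma$ sends $|v'\rangle$ to $|v\rangle$, and the other annihilates it. Since $Uw_{v-1}$ represents $v$, the third part of Lemma 6 gives
$$w_v\approx V_\gamma w_{v'}\approx Uw_{v-1}.$$
Thus $w_v$ represents $v$.

Lemma 6 now gives the action of each listed $V$. If $V|i\rangle=|j\rangle$, then $V^\dagger w_j\approx V^\dagger Vw_i\approx w_i$. If $|j\rangle$ is outside the range of $V$, then $\|V^\dagger w_j\|^2=\langle w_j,D'w_j\rangle=0$.

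The self-adjoint variable $C$ attached to the domain of $U$ satisfies $Cw_v\approx v\,w_v$, so the $w_v$ are orthogonal. Finally, $\|w_v\|^2=\langle w_{v-1},U^\dagger Uw_{v-1}\rangle=\|w_{v-1}\|^2$, and $\|w_0\|^2=\tau(\Theta)=1/M$. ∎

For a polynomial $G$ of bounded degree in the variables, define a real matrix $\widehat G$ by
$$\widehat G_{uv}=M\langle w_u,Gw_v\rangle .$$
This map is linear, respects $\approx$, and takes adjoints to transposes. By Lemma 8,
$$\widehat{VGV'}=V\,\widehat G\,V' \tag{10}$$
whenever $V$ and $V'$ are listed monotone matrices or their adjoints.

### 4.3 Proof of Theorem 5

**The linear maps.** Let $N=2^h$ be the largest power of two with $(h+1)N\le M$. Then $N>M/(2\log_2M+4)$. We express the maps of Section 3 through a bounded number of monotone matrices, all of which we list.

The map $\Phi$ is a sum of two terms $VGV'^\dagger$. In the first, $V$ projects onto $u<N/2$, and $V'$ sends $2\delta$ to the successor of $\delta$ in $\mathcal D$, when there is one. In the second, $V$ sends $u$ to $u+1$ for $u+1<N/2$, and $V'$ sends $2\max\mathcal D$ to $0$.

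For $\sigma$, we add the binary digits of $u$ to $j$ one at a time. For $\beta\in\{0,1\}$, $0\le r<h$ and $0\le u,j<N$, set
$$V_{(\beta)}|rN+u\rangle=|(r+1)N+u\rangle\quad\text{if the digit of }2^r\text{ in }u\text{ is }\beta,$$
$$V'_{(\beta)}|rN+j\rangle=|(r+1)N+j+\beta2^r\rangle\quad\text{if }j+\beta2^r<N.$$
These matrices vanish on all other basis vectors. Put $I=\sum_{u<N}|u\rangle\langle u|$ and $I'=\sum_{u<N}|u\rangle\langle hN+u|$. All six matrices are monotone. Consider the equations
$$G'=IGI+\sum_\beta V_{(\beta)}G'\,V'^{\,\dagger}_{(\beta)},\qquad G''=I'G'I'^\dagger. \tag{11}$$
The map applied to $G'$ in the sum is nilpotent, so every matrix $G$ determines $G'$ and $G''$ uniquely. After $r$ steps, the entry $G_{uj}$ has moved to position $(rN+u,\ rN+j+(u\bmod2^r))$, unless $j+(u\bmod 2^r)\ge N$, in which case it is discarded. Hence $G''=\sigma(G)$. The adjoint map $\sigma^*$ is given in the same way by
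$$G'=I'^\dagger GI'+\sum_\beta V_{(\beta)}^\dagger G'V'_{(\beta)},\qquad G''=IG'I .$$

**The remaining equations.** Using these expressions and a bounded number of auxiliary variables, add to the system
$$\begin{gathered}X=\sigma(A),\qquad Y=\sigma(\sigma(A^\dagger)^\dagger),\qquad A=A_0+\Phi(\sigma^*(Z)),\qquad A_0=\Theta A_0\Theta,\\ Z=XY,\qquad T=XX^\dagger+Y^\dagger Y+U^\dagger TU,\qquad T_0=\Theta T\Theta.\end{gathered} \tag{12}$$
Define $x(P)=M\tau(A_0)$ and $y(P)=M\tau(T_0)$. These are affine functions by Lemma 3.

**Part 1.** Take $A_0=x\Theta$ and the solution with $Z=XY$ from Proposition 4. The equation for $T$ has a unique matrix solution, and summing its diagonal entries gives
$$T_{00}=\operatorname{tr}(XX^\dagger+Y^\dagger Y)=f_L(x).$$
All the intended matrices are continuous in $x$, so one number $\rho$ bounds their norms on $[0,1/4]$. We use this $\rho$ in Lemma 3. That lemma and Lemma 7 then give the required $P\in Q_0\cap\mathcal A$.

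**Part 2.** Take a certificate of order $n$ for $P\in\mathcal A$. By (10), $\widehat{A_0}$ is a multiple of $|0\rangle\langle0|$, and the multiple is $M\tau(\Theta A_0\Theta)=x(P)$. By (10) and the uniqueness in (11), the matrices $\widehat A,\widehat X,\widehat Y,\widehat Z$ satisfy (4).

Let $\xi_u$ and $\xi'_v$ be the components of $\sqrt MX^\dagger w_u$ and $\sqrt MYw_v$ orthogonal to all the $w_i$. From $Z\approx XY$ and Lemma 8,
$$\widehat Z_{uv}=M\langle X^\dagger w_u,Yw_v\rangle=(\widehat X\widehat Y)_{uv}+\langle\xi_u,\xi'_v\rangle .$$
Applying (10) to the equation for $T$ and summing the diagonal gives
$$y(P)=\widehat T_{00}=M\sum_u\big(\|X^\dagger w_u\|^2+\|Yw_u\|^2\big)=\operatorname{tr}(\widehat X\widehat X^\dagger+\widehat Y^\dagger\widehat Y)+\eta .$$
Proposition 4 yields $y(P)\ge f_L(x(P))$.

**The parameters.** The system has size $O(\kappa)$, with an absolute implied constant, because $b$, $m$ and $\mathcal D$ affect only its coefficients. So Lemma 3 uses at most $c_2\kappa$ inputs, for an absolute integer $c_2$. Equations (9) use $\kappa k$ more.

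Take $\kappa=\lfloor\sqrt s\rfloor$ and $k=\kappa-c_2$, so that at most $s$ inputs are used. Put $c=2(c_2+4)$ and $s_0=(c+1)^2$. For $s\ge s_0$ we have $\kappa\ge3$, $k\ge2$ and $2\le\nu\le\mu$. Furthermore,
$$B\ge(\kappa-1)(k-1)(d-1)>\big(s-\tfrac c2\sqrt s\big)(d-1),$$
and therefore $B^2>s(s-c\sqrt s)(d-1)^2\ge\mu\nu$.

Since $M\ge B^{n-n_1}$, inequality (3) gives $L\ge B^{2n-O_{s,d}(\sqrt n)}$. This exceeds $n^2(\mu\nu)^n$ for large $n$. ∎

## 5 Applications

Throughout this section, $s\ge s_0$ and $d\ge2$ are fixed, and $n$ is sufficiently large in terms of them. Implied constants may depend on $s$ and $d$.

### 5.1 The degree of nonlinear Bell inequalities

The *degree* of a semialgebraic set is the least $\Delta\ge2$ such that the set is a finite Boolean combination of real polynomial inequalities of degree at most $\Delta$. A finite intersection of sets of degree at most $\Delta$ has degree at most $\Delta$. We use the following form of quantifier elimination.

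**Theorem 9** (Basu, Pollack and Roy [24, Theorem 1.3.1]). *Fix $l$. If a semialgebraic subset of $\mathbb R^{l+v}$ has degree at most $\Delta$, its projection to $\mathbb R^l$ has degree at most $\Delta^{O(v)}$. The bound is independent of the number of defining polynomials and of their coefficients.*

**Corollary 10.** *Every semialgebraic set $K$ with $Q_0\subseteq K\subseteq Q^n$ has degree at least $2^{\Omega(n^2(\mu\nu)^n)}$.*

*Proof.* Let $\Delta$ be the degree of $K$. By Theorem 9, the planar set
$$K'=\{(x(P),y(P)):P\in K\cap\mathcal A\}$$
has degree $\Delta^{O(1)}$. By Theorem 5, it contains $(x,f_L(x))$ for each $x\in[0,1/4]$, and no point vertically below it. These points are on the boundary of $K'$, so each is a zero of some nonzero polynomial in its description.

One such polynomial $g$ vanishes at infinitely many of them. Then $g(x,f_L(x))$ is identically zero, so $y-f_L(x)$ divides $g$. Hence $2^L\le\deg g\le\Delta^{O(1)}$. ∎

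Writing a certificate as $GG^T$ and applying Theorem 9 and (1) shows that $Q^n$ has degree at most $2^{O(n^2\mu^{2n})}$. Its degree is thus doubly exponential in $n$.

### 5.2 The size of semidefinite relaxations

A *semidefinite test of size $r$* accepts a behavior $P$ if there is a real $r\times r$ matrix $\Gamma\succeq0$ such that $(P,\Gamma)$ satisfies given affine equations. The coefficients may be any real numbers. This covers linear matrix inequalities with auxiliary variables, and block-diagonal programs of total size $r$.

**Theorem 11.** *Take any finite family of semidefinite tests, each of size at most $\nu^n$ and each accepting all of $Q_0$. Then some behavior outside $Q^n$ passes all of them. In particular, a single test whose accepted set lies between $Q_0$ and $Q^n$ has size greater than $\nu^n$.*

*Proof.* Substituting $\Gamma=GG^T$ turns each test into quadratic equations with at most $\nu^{2n}$ unknowns. By Theorem 9, its accepted set has degree $2^{O(\nu^{2n})}$. The same bound holds for the intersection $K$ of the accepted sets. Since $K\supseteq Q_0$ and $\nu\le\mu$, Corollary 10 excludes $K\subseteq Q^n$. ∎

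Together with (1), this shows that the least size $r_n$ of a test that can replace level $n$ satisfies
$$\big[(s-c\sqrt s)(d-1)\big]^n<r_n\le8(n+1)\big[(s-1)(d-1)\big]^n .$$
The lower bound covers every set of operators allowed in [2, Proposition 4], and any additional semidefinite constraints valid for tensor product models. The proof also allows an upper bound on the rank of $\Gamma$, since this only reduces the number of columns of $G$.

### 5.3 Certificates adapted to one Bell inequality

In practice, the rows of a certificate are often chosen after the Bell inequality is known [2, 3]. For a finite set $\mathcal O$ of sequences, define a certificate associated to $\mathcal O$ as in Section 2.1, with $\mathcal O$ in place of $\mathcal S_n$. For a linear Bell expression $\mathcal I$, let $\mathcal I_{\mathcal O}$ be its supremum over the behaviors with such a certificate. Let $\mathcal I_n$ be its maximum over $Q^n$.

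**Corollary 12.** *There are a Bell expression $\mathcal I$ and a number $\varepsilon>0$, both depending on $n$, such that $\mathcal I_{\mathcal O}\ge\mathcal I_n+\varepsilon$ for every set $\mathcal O$ of at most $\nu^n$ sequences, whatever their lengths.*

*Proof.* The test associated to $\mathcal O$ depends only on which products $S^\dagger S'$ vanish, which coincide, and which equal $1$, $E_a$, $F_b$ or $E_aF_b$. There are finitely many such patterns with $|\mathcal O|\le\nu^n$. By Theorem 11, one behavior $P\notin Q^n$ passes all these tests. Since $Q^n$ is compact and convex, there is an $\mathcal I$ with $\varepsilon=\mathcal I(P)-\mathcal I_n>0$. ∎

There is a similar statement for arbitrary linear combinations of sequences, provided their length is at most $n$. We identify a Bell expression with its operator.

**Corollary 13.** *There is a Bell expression $\mathcal I$ such that $\mathcal I_n-\mathcal I$ is a sum of Hermitian squares $p^\dagger p$ of complex polynomials of length at most $n$, and every such decomposition has more than $\nu^n$ terms.*

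*Proof.* Let $K$ be the set of behaviors on which every affine Bell expression that is a sum of at most $\nu^n$ such squares is nonnegative. Then $K\supseteq Q_0$.

A behavior lies outside $K$ if there exist coefficients for these polynomials such that the sum of squares is an affine Bell expression with negative value on that behavior. These conditions have degree at most three in $O(\nu^n|\mathcal S_n|)$ real unknowns. By Theorem 9 and (1), $K$ has degree $2^{O(n(\mu\nu)^n)}$. Corollary 10 therefore gives a behavior $P\in K\setminus Q^n$. Choose $\mathcal I$ with $\mathcal I(P)>\mathcal I_n$. Then $\mathcal I_n-\mathcal I$ has no decomposition with at most $\nu^n$ terms.

It remains to see that it has some decomposition. The complex algebra of the projectors is the group algebra of $\mathbb Z_d^{*s}\times\mathbb Z_d^{*s}$. Its canonical trace is faithful, so its real part gives a positive definite certificate of order $n$. By Slater's condition, the dual of the program defining $\mathcal I_n$ attains the value $\mathcal I_n$. An optimal dual solution is the required sum of squares. ∎

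## 6 Discussion and open questions

In a fixed scenario with sufficiently many inputs, the exponential cost of high NPA levels is forced by the geometry of the quantum set. A different semidefinite relaxation that is at least as tight can lower the base of the exponential only by a factor $1-O(1/\sqrt s)$. This is a worst-case statement, and it is compatible with the savings observed for particular inequalities in [2, 3].

Several questions remain.

- Our bounds concern exact inclusion, and we give no estimate for the gap $\varepsilon$ in Corollary 12. In fixed dimension, a convex body is within distance $\varepsilon$ of a polytope with polynomially many facets in $1/\varepsilon$. So an exponential size bound can tolerate at best an exponentially small error. Does it tolerate such an error?
- The constant $s_0$ is large, and we have not optimized it. Some restriction is needed, since $|\mathcal S_n|$ grows polynomially for $s=d=2$. Is exponential size already necessary for three binary inputs?
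- Does $r_n^{1/n}$ converge to exactly $(s-1)(d-1)$? Our construction loses $O(\sqrt s)$ from the inputs that enforce the equations, and from the rule that consecutive factors have different colors.
- Does Corollary 13 remain true when the polynomials in the sum of squares may have arbitrary length?

## Appendix A. Proof of Lemma 3

All polynomials in this appendix have length bounded by an absolute constant. We compute with them using Lemma 1, and write $=$ for $\approx$.

**Reduction to orthogonal symbols.** Replace each unmarked variable by $\rho(g+g')/2$, where $g,g'$ are new symbols standing for orthogonal matrices. Replace each marked variable by $(1+g)/2$, with the equation $gg=1$. Add a unit symbol $1$, and symbols $g^-$ with $g^-g=1$ to stand for the adjoints. Expand the equations and introduce a symbol for each partial product that occurs. Finally, add $g1=g$ and $1g=g$ for every symbol. We are left with $O(z)$ symbols, $O(z)$ equations $gg'=g''$, and linear equations $\sum_g\alpha_gg=0$.

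A matrix solution of norm at most $\rho$ gives orthogonal values to the symbols on $\mathbb R^M\otimes\mathbb R^2$. For an unmarked variable, take a singular value decomposition $G=\rho\,O_1\operatorname{diag}(\cos\theta_j)O_2$. Define $g$ and $g'$ by replacing $\cos\theta_j$ in $G/\rho$ with the rotations through $\theta_j$ and $-\theta_j$, and $O_i$ with $O_i\otimes1$. Then $G\otimes1=\rho(g+g')/2$. For a marked variable, take $g=(2G-1)\otimes1$.

**Conditions on the behavior.** We impose synchronicity. A polynomial $\ell$ of length at most one is self-adjoint, so $\ell=0$ can be imposed through the affine equation $\tau(\ell^2)=0$. Each input supplies a reflection $A=2E-1$, where $E$ is its first projector. To *declare* $\ell$ a reflection is to take an unused input and impose $\ell=A$. This gives $\ell^2=1$.

Take projectors $e_1,e_2,e_3$ from three inputs and impose $e_1+e_2+e_3=1$. The sum of any two is then idempotent, so they are orthogonal.

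For each symbol $g$ and each pair $i<j$, with third index $l$, take a new reflection $A$ and put $h=h_{ij}(g)=A-e_l$. Declare
$$e_l-h\qquad\text{and}\qquad e_l+\tfrac35(e_i-e_j)+\tfrac45h$$
to be reflections. From $(e_l\pm h)^2=1$ we get $h^2=e_i+e_j$ and $e_lh+he_l=0$, hence $e_lh=he_l=0$. The second declaration then shows that $h$ anticommutes with $e_i-e_j$. Thus $u=u_{ij}(g)=e_ihe_j$ satisfies
$$h=u+u^\dagger,\qquad uu^\dagger=e_i,\qquad u^\dagger u=e_j.$$

For each equation $gg'=g''$, put $H=h_{12}(g)+h_{23}(g')+h_{13}(g'')$ and declare $(2H-1)/3$ a reflection. Then $H^2=H+2$. Multiplying by $e_1$ on the left and $e_3$ on the right gives
$$u_{12}(g)\,u_{23}(g')=u_{13}(g''). \tag{A-1}$$
In particular, $e_{ij}=u_{ij}(1)$, $e_{ji}=e_{ij}^\dagger$ and $e_{ii}=e_i$ are matrix units. The element
$$\tilde g=\sum_ie_{i1}\,u_{12}(g)\,e_{2i}$$
is orthogonal and commutes with them. Equation (A-1) for $g1=g$ and $1g=g$ shows that $u_{ij}(g)=\tilde ge_{ij}$. In general, (A-1) then gives $\tilde g\tilde g'=\tilde g''$.

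For each linear equation, impose $\sum_g\alpha_gh_{12}(g)=0$, which gives $\sum_g\alpha_g\tilde g=0$. For unmarked variables, set $\varphi(G)=\rho(\tilde g+\tilde g')/2$.

**Marked variables.** Let $g$ be the symbol of a marked variable $G$, so that $\tilde g$ is a self-adjoint reflection. Put $\Sigma=\sum_{i\ne j}e_{ij}$, which satisfies $\Sigma^2=\Sigma+2$. The polynomial
$$H=h_{12}(g)+h_{23}(g)+h_{13}(g)=\tilde g\Sigma$$
has length one. Take a new reflection $A$ and declare $(2H-A)/3$ a reflection.

Since also $(2H-\tilde g)^2=9$, the difference $A-\tilde g$ anticommutes with $H$. It therefore anticommutes with $(H^3-3H)/2=\tilde g$. Hence $1=A^2=1+(A-\tilde g)^2$, and positivity gives $A=\tilde g$. Set $\varphi(G)=(1+A)/2$.

**Conclusion.** We have used $O(z)$ inputs, and the $\varphi(G)$ solve the system. By cyclicity,
$$\tau\big(h_{12}(g)h_{12}(1)\big)=\tau(\tilde ge_1+\tilde g^\dagger e_2)=\tfrac23\tau(\tilde g),$$
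so each $\tau(\varphi(G))$ is affine in $P$. This proves the first part.

For the second, tensor with $\mathbb R^3$ and take
$$e_i=1\otimes|i\rangle\langle i|,\qquad h_{ij}(g)=g\otimes|i\rangle\langle j|+g^T\otimes|j\rangle\langle i|.$$
For marked variables take $A=g\otimes1$. Each $H$ above is orthogonally conjugate to $\Sigma$ in the case of a product equation, and equals $(g\otimes1)\Sigma$ in the marked case. So every expression required to be a reflection is a real symmetric matrix with square $1$. Use its two spectral projectors as the measurement, and set the other $d-2$ projectors to zero. All imposed equations hold, and $\varphi(G)=G\otimes1$. ∎

## Appendix B. Proof of Lemma 7

Fix a color and drop its index. All polynomials here have length $O(b)$, and we again write $=$ for $\approx$.

**Matrix units.** By (8), $\Omega V^j\Pi=jV^j\Pi$. Applying $(1-V^\dagger V)(b-\Omega)=0$ to $V^j\Pi$ gives $V^\dagger V^{j+1}\Pi=V^j\Pi$ for $j<b$. Together with $V^\dagger\Pi=0$ and $\Pi V=0$, this yields
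$$\Pi(V^\dagger)^iV^j\Pi=\delta_{ij}\Pi,\qquad0\le i,j\le b.$$
Thus $\iota(|i\rangle\langle j|)=V^i\Pi(V^\dagger)^j$ defines a $*$-homomorphism on the real matrices of size $b+1$. By cyclicity, $\tau(\iota(G))=\tau(\Pi)\operatorname{tr}G$.

Put $p=V^{b+1}$. From $\Omega p=p(\Omega+b+1)$ we obtain
$$\tau\big(p^\dagger(b-\Omega)p\big)+\tau(p\,\Omega\,p^\dagger)=-\tau(p^\dagger p).$$
Both terms on the left are nonnegative, so $p=0$. Substituting the equation $V=V\Pi+V\cdot V\cdot V^\dagger$ repeatedly into its own middle factor gives
$$V=\sum_{j=0}^{b-1}V^{j+1}\Pi(V^\dagger)^j+V^{b+1}(V^\dagger)^b=\sum_{j=0}^{b-1}\iota(|j+1\rangle\langle j|).$$
Consequently $H_{\gamma,t}=\iota(H_t)$.

**The matrices $H_t$.** Let $v$ be an eigenvector of $H_t$ with eigenvalue $\lambda$. Rows $b,b-1,\dots,1$ of the eigenvalue equation give $v_{b-j}=\chi_j(\lambda)v_b$, where $\chi_j$ is monic of degree $j$ and independent of $t$. So the eigenvalues are simple.

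Row $0$ reads $tv_0+v_1=\lambda v_0$. We have $v_0\neq0$, since otherwise the rows would successively force $v=0$. Hence $\lambda$ determines $t$.

The path with $b+1=k(d-1)$ vertices has $\lfloor k(d-1)/2\rfloor\ge d-1$ positive eigenvalues. Adding $t|0\rangle\langle0|$ does not decrease them, so $\lambda_{t,d-1}>0$.

Let $p_{t,a}$ be the eigenprojector for $\lambda_{t,a}$. The $b+1$ numbers $\lambda_{t,a}$ with $t\le k$ and $a\le d-1$ are distinct. By the Vandermonde determinant, their eigenvectors form a basis of $\mathbb R^{b+1}$. Since $v_0\neq0$, the corresponding vectors $p_{t,a}|0\rangle$ form a basis as well.

**The reserved measurements.** Fix $t$ and $a\le d-1$. Write $H=H_{\gamma,t}$ and $\theta=\theta_{t,a}$, and put
$$E=E_1+\dots+E_a,\qquad E'=\iota(p_{t,1}+\dots+p_{t,a}).$$
Equation (9) says that $\tau(E(H-\theta))=\tau(E'(H-\theta))$. The element
$$\Lambda=(2E'-1)(H-\theta)=\sum_j|\lambda_{t,j}-\theta|\,\iota(p_{t,j})+\theta\,(1-\iota(1))$$
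commutes with $E'$. It is a combination, with strictly positive coefficients, of orthogonal projectors that sum to $1$. For $\xi=E-E'$, cyclicity gives
$$\tau(\xi\Lambda\xi)=\tau(\Lambda E')+\tau\big(\Lambda(1-2E')E\big)=\tau(E'(H-\theta))-\tau(E(H-\theta))=0.$$
The left side is at least a positive multiple of $\|\xi\|^2$, so $E=E'$. Taking differences, the input $(\gamma,t)$ has $E_a=\iota(p_{t,a})$ for $a\le d-1$.

Now write $|j\rangle=\sum_{t,a}\beta_{t,a}\,p_{t,a}|0\rangle$ in the basis found above. Let $\ell_{\gamma,j}$ be the combination of the reserved projectors with the same coefficients. It has length at most one, and
$$\ell_{\gamma,j}\Pi=\iota\Big(\sum_{t,a}\beta_{t,a}\,p_{t,a}|0\rangle\langle0|\Big)=\iota(|j\rangle\langle0|)=V^j\Pi .$$

For the intended solution, $\iota$ is a homomorphism of actual matrices. Taking $E_a=\iota(p_{t,a})$ for $a\le d-1$, and $E_d$ as the complementary projector, satisfies (9). ∎
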